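# Pointwise criteria for error bounds in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, a function has an error bound at a point if zero is interior to its Fréchet subdifferential there, or if it is Lipschitz and its directional derivative is bounded away from zero on the unit sphere. We study the Banach spaces in which these criteria remain sufficient. The first is sufficient exactly in the spaces with the Schur property. The second depends on the ratio $L$ of the Lipschitz constant to the lower bound for the derivative. It fails in every infinite-dimensional space when $L\ge 1+1/\sqrt2$, but it is sufficient for $L<3/2$ in a renorming of $\ell_1(\mathfrak c)$, where $\mathfrak c$ is the cardinality of the continuum. For $L=1$, it gives the exact error bound modulus only in finite dimensions, and its sufficiency in some space of density $\aleph_1$ is independent of ZFC. The main tool is a sequential form of the Lusternik–Schnirelmann covering theorem.

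*Mathematics Subject Classification.* 49J52, 49J53, 46B20, 03E35.

*Key words and phrases.* Error bounds, Sharp minima, Subdifferential, Schur property, Ball topology.

## 1 Introduction

Error bounds go back to Hoffman [9]. A function $f$ on a Banach space $X$, finite at $\bar x$, has the *error bound property* at $\bar x$ if the modulus

$$\operatorname{Er}f(\bar x)=\liminf_{x\to\bar x,\ f(x)>f(\bar x)}\frac{f(x)-f(\bar x)}{d(x,[f\le f(\bar x)])}$$

is positive. Most criteria for this property use derivatives at all infeasible points near $\bar x$. For an isolated solution in finite dimensions, derivatives at $\bar x$ alone are enough: the Fréchet subdifferential or the directional derivative can serve as a certificate. The proofs use compactness of the unit sphere.

In their classification of error bound criteria, Fabian, Henrion, Kruger and Outrata [7] examined what happens without compactness. In every infinite-dimensional space with a monotone Schauder basis, they constructed a $1$-Lipschitz function with

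$$f'(0;z)=\|z\|\quad\text{for all }z\in X,\qquad \operatorname{Er}f(0)=0 \tag{1}$$

[7, Theorem 4.1]. Thus a function can grow at the greatest possible rate along every ray and still have no error bound. They also stated a counterpart for the Fréchet subdifferential [7, Corollary 4.1]. These statements suggest that pointwise criteria belong to finite dimensions only.

Other work on sharp minima either assumes finite dimension for derivative tests or uses conditions that are uniform in the direction; see [4, 5, 13, 17]. A related line of research describes properties of Banach spaces by comparing notions of differentiability [2, 3]. It rests in part on the Josefson–Nissenzweig theorem [11, 15]: every infinite-dimensional dual space contains a weak$^*$ null sequence of unit vectors.

This paper shows that both pointwise criteria survive in some infinite-dimensional spaces, and it establishes limits on how well they can work.

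- The subdifferential criterion is sufficient exactly in Schur spaces, and in $\ell_1$ it gives the exact modulus (Theorem 3.1). In particular, [7, Corollary 4.1] needs a correction.
- In **every** infinite-dimensional Banach space, (1) is satisfied by a $(1+1/\sqrt2)$-Lipschitz function. There is also a $1$-Lipschitz function with $f'(0;\cdot)=\|\cdot\|$ and $\operatorname{Er}f(0)<1$ (Theorem 4.2).
- There is an infinite-dimensional space in which no $L$-Lipschitz function with $L<3/2$ satisfies (1). Moreover, for each $\varepsilon>0$ there is one in which all $1$-Lipschitz functions with $f'(0;\cdot)=\|\cdot\|$ have $\operatorname{Er}f(0)\ge1-\varepsilon$ (Theorem 5.1).
- The validity of [7, Theorem 4.1] for all spaces of density $\aleph_1$ is independent of ZFC (Corollary 5.3).

The second and third items are the main results. They say in particular that the Josefson–Nissenzweig theorem fails for the ball topology of Godefroy and Kalton [8], while a weakened form holds in all infinite-dimensional spaces. We do not determine the exact Lipschitz threshold between $3/2$ and $1+1/\sqrt2$.

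Section 2 reduces both criteria to properties of sequences. Section 3 treats the subdifferential criterion. Section 4 contains the covering theorem and the obstructions that follow from it. Section 5 constructs spaces in which the directional criterion is sufficient.

Throughout, $X\neq\{0\}$ is a real Banach space, $\mathbb B^*$ is the closed dual unit ball, and $O(z,r)$ is the open ball with center $z$ and radius $r$. A *unit sequence* is a sequence of vectors of norm one. A space has the *Schur property* if no unit sequence in it is weakly null. We write $\alpha_+=\max(\alpha,0)$. References to statements in [7] use the numbering of the preprint.

## 2 Pointwise Criteria and Unit Sequences

Let $f$ be extended-real-valued and finite at $\bar x$. Following [7], put

$$|\nabla f|^0(\bar x)=\liminf_{x\to\bar x}\frac{f(x)-f(\bar x)}{\|x-\bar x\|}.$$

If $\bar x$ is a strict local minimizer, then $d(x,[f\le f(\bar x)])=\|x-\bar x\|$ near $\bar x$, so $\operatorname{Er}f(\bar x)=|\nabla f|^0(\bar x)$. This applies whenever $|\nabla f|^0(\bar x)>0$. Hence, in all cases,

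$$\operatorname{Er}f(\bar x)\ge\big(|\nabla f|^0(\bar x)\big)_+. \tag{2}$$

The Fréchet subdifferential is

$$\partial f(\bar x)=\Big\{x^*\in X^*:\ \liminf_{x\to\bar x}\frac{f(x)-f(\bar x)-\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\ge0\Big\}.$$

We consider the following criteria, where $L\ge1$.

**F.** $0\in\operatorname{int}\partial f(\bar x)$.

**D($L$).** $f$ is $L$-Lipschitz near $\bar x$, and $\displaystyle\liminf_{t\downarrow0}\frac{f(\bar x+tz)-f(\bar x)}{t}\ge\|z\|$ for all $z\in X$.

Criterion F is C11 in [7]. The lower bound in D($L$) is normalized by multiplying $f$ by a constant.

**Definition 2.1.** A criterion is *sufficient in $X$* if every function on $X$ that satisfies it at a point has the error bound property at that point.

For a unit sequence $\xi=(x_n)$, define

$$w(\xi)=\sup_{x^*\in\mathbb B^*}\limsup_n\langle x^*,x_n\rangle,\qquad b_L(\xi)=\sup_{z\in X}\Big(\|z\|-L\liminf_n\|z-x_n\|\Big).$$

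If $x^*\in\mathbb B^*$ norms $z$, then $\|z\|-\|z-x_n\|\le\langle x^*,x_n\rangle$. Therefore

$$b_L(\xi)\le b_1(\xi)\le w(\xi)\le1. \tag{3}$$

The equality $w(\xi)=0$ means that $\xi$ is weakly null. The inequality $b_1(\xi)\le0$ means that $\xi$ converges to $0$ in the ball topology, the coarsest topology in which all closed balls are closed [8].

**Theorem 2.1.** *(i) For every $f$ finite at $\bar x$, there is a unit sequence $\xi$ with the following properties. If $r>0$ and $r\mathbb B^*\subset\partial f(\bar x)$, then $|\nabla f|^0(\bar x)\ge r\,w(\xi)$. If D($L$) holds, then $|\nabla f|^0(\bar x)\ge b_L(\xi)$.*

*(ii) Let $\xi$ be a unit sequence, $L\ge1$ and $c\ge (b_L(\xi))_+$. There is an $L$-Lipschitz function $f:X\to[0,\infty)$, vanishing exactly at $0$, such that $f'(0;z)=\|z\|$ for all $z$ and $\operatorname{Er}f(0)\le c$. If $L=1$ and $c\ge w(\xi)$, then also $\partial f(0)=\mathbb B^*$.*

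*Proof.* (i) Choose $t_n\downarrow0$ and unit vectors $x_n$ such that

$$q_n:=\frac{f(\bar x+t_nx_n)-f(\bar x)}{t_n}\to|\nabla f|^0(\bar x).$$

If $rx^*\in\partial f(\bar x)$, then $r\limsup_n\langle x^*,x_n\rangle\le\lim_n q_n$. Under D($L$), each $z\in X$ satisfies

$$\|z\|\le\liminf_n\frac{f(\bar x+t_nz)-f(\bar x)}{t_n}\le\lim_nq_n+L\liminf_n\|z-x_n\|.$$

(ii) We modify the function in [7, Theorem 4.1]. Put

$$g_n(x)=L\Big\|x-\frac{x_n}{n}\Big\|+\frac cn+\frac1{n^2},\qquad f(x)=\min\Big\{\|x\|,\ \inf_ng_n(x)\Big\}.$$

Then $f$ is $L$-Lipschitz and $f(0)=0$. If $x\ne0$, then $g_n(x)>0$ and $g_n(x)\to L\|x\|$, so $f(x)>0$. Evaluation at $x_n/n$ gives $\operatorname{Er}f(0)\le c$. Note also that

$$g_n(x)<\|x\|\quad\Rightarrow\quad 1/n<2\|x\|. \tag{4}$$

Suppose that $f(tz)/t$ does not tend to $\|z\|$ as $t\downarrow0$. Since $f\le\|\cdot\|$, there are $\varepsilon>0$, $t_k\downarrow0$ and $n_k$ with $g_{n_k}(t_kz)\le t_k(\|z\|-\varepsilon)$. By (4), $n_k\to\infty$ and the numbers $s_k=1/(n_kt_k)$ are bounded. We may assume that $s_k\to s$. Then

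$$\|z\|-\varepsilon\ge L\liminf_k\|z-sx_{n_k}\|+cs.$$

For $s=0$, the right-hand side equals $L\|z\|$. For $s>0$, it is at least $\|z\|$, by the inequality $c\ge b_L(\xi)$ applied to $z/s$. Both cases give a contradiction.

Finally, let $L=1$, $c\ge w(\xi)$ and $x^*\in\mathbb B^*$. We have $g_n(x)-\langle x^*,x\rangle\ge(c-\langle x^*,x_n\rangle)/n$. Together with (4), this gives

$$f(x)-\langle x^*,x\rangle\ge-2\|x\|\sup_{n>1/(2\|x\|)}\big(\langle x^*,x_n\rangle-c\big)_+=-o(\|x\|).$$

Thus $\mathbb B^*\subset\partial f(0)$. The opposite inclusion holds because $f$ is $1$-Lipschitz. $\square$

Introduce two constants of the space, with infima taken over all unit sequences:

$$\sigma(X)=\inf_\xi w(\xi),\qquad \delta(X)=\inf_\xi\,(b_1(\xi))_+ .$$

By (3), $0\le\delta(X)\le\sigma(X)\le1$. Theorem 2.1 and (2) have the following immediate consequence.

**Corollary 2.1.** *(i) $\sigma(X)$ is the infimum of $\operatorname{Er}f(\bar x)$ over all $f$ with $\mathbb B^*\subset\partial f(\bar x)$.*

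*(ii) $\delta(X)$ is the infimum of $\operatorname{Er}f(\bar x)$ over all $f$ satisfying D(1).*

*(iii) D($L$) is sufficient in $X$ if and only if $b_L(\xi)>0$ for every unit sequence $\xi$. Equivalently, every unit sequence has infinitely many terms in some ball $O(z,r)$ with $r$ rational and $\|z\|>Lr$. If this fails, there is an $L$-Lipschitz function satisfying (1).*

If $\dim X<\infty$, taking a cluster point of $\xi$ as $z$ gives $b_L(\xi)\ge1$ for every $L$. In that case all the criteria are sufficient and $\delta(X)=\sigma(X)=1$.

## 3 Subdifferential Criterion

**Theorem 3.1.** *(i) Criterion F is sufficient in $X$ if and only if $X$ has the Schur property. In that case it is equivalent to $|\nabla f|^0(\bar x)>0$.*

*(ii) If $X$ lacks the Schur property, some $1$-Lipschitz function satisfies both (1) and $\partial f(0)=\mathbb B^*$.*

*(iii) If $\sigma(X)=1$, in particular if $X=\ell_1(\Gamma)$, then every function satisfying F has*

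$$\operatorname{Er}f(\bar x)=\sup\{r>0:\ r\mathbb B^*\subset\partial f(\bar x)\}.$$

*Proof.* By the definitions, $|\nabla f|^0(\bar x)>r>0$ implies $r\mathbb B^*\subset\partial f(\bar x)$. In a Schur space $w(\xi)>0$ for all $\xi$, so F implies $|\nabla f|^0(\bar x)>0$ by Theorem 2.1(i). In any other space, apply Theorem 2.1(ii) to a weakly null unit sequence, with $L=1$ and $c=0$. This proves (i) and (ii).

If $\sigma(X)=1$, the same two implications give the formula in (iii). The equality $\sigma(\ell_1(\Gamma))=1$ follows from the next lemma. $\square$

The lemma is the classical gliding hump argument. See [12] for the quantitative Schur property, which the constant $\sigma$ measures.

**Lemma 3.1.** *Let $E$ be countable, let $(u_n)$ be bounded in $\ell_1(E)$, and let $\varepsilon>0$. There is $s\in\{-1,1\}^E$ with $\limsup_n\langle s,u_n\rangle\ge\limsup_n\|u_n\|_1-\varepsilon$.*

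*Proof.* Put $\tau=\varepsilon/8$ and $|v|_A=\sum_{\beta\in A}|v(\beta)|$. Pass to a subsequence along which the norms tend to their upper limit and $u_n\to u\in\ell_1(E)$ coordinatewise. Choose a finite set $F_0$ with $|u|_{E\setminus F_0}<\tau$.

Given disjoint finite sets $F_0,\dots,F_{k-1}$ with union $G$, choose $n_k>n_{k-1}$ with $|u_{n_k}-u|_G<\tau$. Then choose a finite $F_k\subset E\setminus G$ with $|u_{n_k}|_{E\setminus(G\cup F_k)}<\tau$.

Let $s$ follow the signs of $u$ on $F_0$ and those of $u_{n_k}$ on $F_k$. The contributions to $\|u_{n_k}\|_1-\langle s,u_{n_k}\rangle$ from $F_0$, $G\setminus F_0$, $F_k$ and the rest of $E$ are at most $2\tau$, $4\tau$, $0$ and $2\tau$, respectively. $\square$

**Remark 3.1.** Corollary 4.1 of [7] asserts that a function with $\partial f(0)=\mathbb B^*$ and $|\nabla f|^0(0)=0$ exists in every infinite-dimensional space with a monotone basis. By Theorem 3.1, this is false in $\ell_1$. The proof in [7] passes from Clarke regularity to equality of the Clarke and Fréchet subdifferentials, and this step can fail in infinite dimensions. The conclusion holds exactly in the spaces without the Schur property. Theorem 4.1 of [7] is unaffected.

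The same distinction governs multifunctions. Let $Y$ be a normed space, $F:X\rightrightarrows Y$ and $\bar y\in F(\bar x)$. The range of the Fréchet coderivative at $(\bar x,\bar y)$ consists of those $x^*$ for which some $y^*\in Y^*$ satisfies

$$\langle x^*,x-\bar x\rangle-\langle y^*,y-\bar y\rangle\le o(\|x-\bar x\|+\|y-\bar y\|)\quad\text{on the graph of }F.$$

The multifunction is *strongly subregular* at $(\bar x,\bar y)$ if $\|x-\bar x\|\le c\,d(\bar y,F(x))$ for some $c$ and all $x$ near $\bar x$; see [4] for derivative criteria.

**Corollary 3.1.** *Surjectivity of the Fréchet coderivative implies strong subregularity for all multifunctions on $X$ if and only if $X$ has the Schur property.*

*Proof.* If strong subregularity fails, there are $v_n\to\bar x$ and $y_n\in F(v_n)$ with $\|y_n-\bar y\|<\|v_n-\bar x\|/n$. Surjectivity then makes $(v_n-\bar x)/\|v_n-\bar x\|$ weakly null. Conversely, let $(x_n)$ be a weakly null unit sequence. The set $\{(0,0)\}\cup\{(x_n/n,1/n^2):n\ge1\}$ is the graph of a counterexample with $Y=\mathbb R$. $\square$

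## 4 Directional Criterion: Obstructions

### 4.1 A sequential covering theorem

We use the Lusternik–Schnirelmann theorem in the following form [14, Theorem 2.1.1]: if the sphere $S^n$ is covered by $n+1$ open sets, one of them contains a pair of antipodal points.

The families in Corollary 2.1(iii) may be uncountable, and each member may be free of antipodal pairs. The next theorem finds antipodal pairs across infinitely many members. Its inductive step is the kernel argument familiar from the theory of open graphs [16].

**Theorem 4.1.** *Let $\dim X=\infty$, and let $\mathcal U_1,\mathcal U_2,\dots$ be families of open subsets of $X$. Suppose that every unit sequence has infinitely many terms in some member of $\mathcal U=\bigcup_j\mathcal U_j$. Then there are an index $j$, sets $U_k\in\mathcal U_j$ and unit vectors $y_k$ such that*

$$-y_k\in U_k\quad\text{and}\quad y_l\in U_k\qquad\text{for all }k\text{ and all }l<k. \tag{5}$$

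*Proof.* Let $S$ be the unit sphere of a separable infinite-dimensional subspace, and let $D$ be a countable dense subset of $S$. Call a subfamily of $\mathcal U$ *one-sided* if its union contains no pair $y,-y\in S$. Call it *small* if it is a countable union of one-sided families. Subfamilies and countable unions of small families are small.

We first show that $\mathcal U$ is not small. Otherwise there are open sets $V_1,V_2,\dots$, none containing an antipodal pair from $S$, such that each member of $\mathcal U$ lies in some $V_i$. Apply the Lusternik–Schnirelmann theorem in a subspace of dimension $n+1$ to obtain

$$x_n\in S\setminus(V_1\cup\dots\cup V_n).$$

Every member of $\mathcal U$ contains $x_n$ for only finitely many $n$, contrary to the assumption. Consequently some $\mathcal U_j$ is not small.

Now let $\mathcal V\subset\mathcal U_j$ be any family that is not small. For $y\in D$, put $\mathcal V_y=\{U\in\mathcal V:y\in U\}$. Remove from $\mathcal V$ all members of those families $\mathcal V_y$ that are small. Since $D$ is countable, the remaining family $\mathcal V'$ is not small, and in particular not one-sided.

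There are therefore $U,U'\in\mathcal V'$ and $y\in S$ with $-y\in U$ and $y\in U'$. Both sets are open, so we can take $y\in D$. Since $U'$ was not removed, $\mathcal V_y$ is not small.

Start with $\mathcal V=\mathcal U_j$, take $(U_1,y_1)=(U,y)$, and repeat the step with $\mathcal V_y$ in place of $\mathcal V$. Induction gives (5). $\square$

### 4.2 Obstructions in all infinite-dimensional spaces

**Theorem 4.2.** *Let $\dim X=\infty$.*

*(i) There is a $(1+1/\sqrt2)$-Lipschitz function satisfying (1). Thus D($L$) is not sufficient in $X$ for any $L\ge1+1/\sqrt2$.*

*(ii) If D(1) is sufficient in $X$, then $\sigma(X)<1$.*

*(iii) $\delta(X)<1$. Thus some $1$-Lipschitz function has $f'(0;z)=\|z\|$ for all $z$ and $\operatorname{Er}f(0)<1$.*

*Proof.* (i) Put $L=1+1/\sqrt2$ and suppose that D($L$) is sufficient. By Corollary 2.1(iii), Theorem 4.1 applies to the families $\{O(z,r):\|z\|>Lr\}$, indexed by rational $r>0$. We obtain $r>0$, vectors $z_k$ and unit vectors $y_k$ such that

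$$\|z_k\|>Lr,\qquad\|z_k+y_k\|<r,\qquad\|z_k-y_l\|<r\quad(l<k). \tag{6}$$

Put $v_k=z_k-y_k$. This sequence is bounded. We show that it is widely separated, although no functional of norm one is large on it.

Let $z_k^*\in\mathbb B^*$ norm $z_k$. This functional exceeds $(L-1)r$ on $O(z_k,r)$, which contains $-y_k$ and all $y_l$ with $l<k$. In particular, $\|v_k\|>(2L-1)r$. For $l<k$, the identity

$$v_k-v_l=z_k+(-y_k)+2y_l-(z_l+y_l)$$

gives

$$\|v_k-v_l\|\ge\langle z_k^*,v_k-v_l\rangle>Lr+3(L-1)r-r=4(L-1)r. \tag{7}$$

On the other hand,

$$\limsup_k\langle x^*,v_k\rangle\le r\qquad\text{for all }x^*\in\mathbb B^*. \tag{8}$$

To see this, take a subsequence that realizes the upper limit and along which $\langle x^*,z_k\rangle\to a$ and $\langle x^*,y_k\rangle\to b$. The last inequality in (6) yields $a-b\le r$.

Pass to a subsequence with $\|v_k\|\to m>0$. Apply Corollary 2.1(iii) to $v_k/\|v_k\|$ and multiply by $m$. This gives a ball $O(z',r')$ with $\|z'\|>Lr'$ that contains infinitely many $v_k$. By (7), $r'>2(L-1)r$. A functional $x^*\in\mathbb B^*$ norming $z'$ then satisfies

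$$\limsup_k\langle x^*,v_k\rangle\ge(L-1)r'>2(L-1)^2r=r.$$

This contradicts (8). The required function is now provided by Corollary 2.1(iii).

(ii) Apply Theorem 4.1 to the families $\{O(z,r):\|z\|>r+\theta\}$, indexed by rational $r,\theta>0$. For some $r$ and $\theta$, we obtain vectors $z_k$ with $\|z_k\|>r+\theta$ and

$$\|z_k+z_l\|\le\|z_k-y_l\|+\|z_l+y_l\|<2r\qquad(l<k).$$

For each $x^*\in\mathbb B^*$, the inequality $\langle x^*,z_k\rangle\ge r$ can therefore hold for at most one $k$. The unit sequence $\xi=(z_k/\|z_k\|)$ has $w(\xi)\le r/(r+\theta)<1$.

(iii) If $\delta(X)>0$, then D(1) is sufficient, and (ii) gives $\delta(X)\le\sigma(X)<1$. The function is provided by Theorem 2.1(ii). $\square$

**Remark 4.1.** The Josefson–Nissenzweig theorem gives (i) with the constant $2$. Indeed, let $(x_n^*)$ be a weak$^*$ null unit sequence, and choose unit vectors with $\langle x_n^*,x_n\rangle\to1$. Then $\liminf_n\|z-x_n\|\ge\max\{1,\|z\|-1\}\ge\|z\|/2$ for all $z$. Compare the construction in [2].

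Part (iii) says that every infinite-dimensional space contains a unit sequence such that

$$\|z\|\le c+\liminf_n\|z-x_n\|\quad\text{for all }z\in X,$$

with a constant $c<1$. As in the Elton–Odell separation theorem [6], the gap cannot be chosen independently of the space; see Theorem 5.1(ii).

### 4.3 Spaces in which the constant 1 already fails

Let $\mathfrak s$ be the least cardinal $\kappa$ for which $[0,1]^\kappa$ is not sequentially compact. This is the splitting number. It satisfies $\aleph_1\le\mathfrak s\le\mathfrak c$, and Martin's axiom implies $\mathfrak s=\mathfrak c$ [1].

**Theorem 4.3.** *Let $\dim X=\infty$. A $1$-Lipschitz function satisfying (1) exists in each of the following cases:*

*(a) $X$ lacks the Schur property;*

*(b) $X$ is isometric to a dual space;*

*(c) $\sigma(X)=1$;*

*(d) the density of $X$ is less than $\mathfrak s$, in particular $X$ is separable.*

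*Proof.* Cases (a) and (c) follow from Theorem 3.1(ii) and Theorem 4.2(ii), respectively. In case (b), take a weak$^*$ null unit sequence $\xi$. The norm is weak$^*$ lower semicontinuous, so $b_1(\xi)\le0$.

In case (d), take a dense set $\{z_\alpha:\alpha<\kappa\}$ with $\kappa<\mathfrak s$, and let $z_\alpha^*\in\mathbb B^*$ norm $z_\alpha$. Choose a $1/2$-separated unit sequence $(u_n)$. After passing to a subsequence, $\langle z_\alpha^*,u_n\rangle$ converges for every $\alpha$. The unit vectors

$$x_n=\frac{u_{2n}-u_{2n+1}}{\|u_{2n}-u_{2n+1}\|}$$

satisfy $\langle z_\alpha^*,x_n\rangle\to0$. Hence $\liminf_n\|z_\alpha-x_n\|\ge\|z_\alpha\|$ for every $\alpha$, and by density $b_1((x_n))\le0$. In both cases, Corollary 2.1(iii) completes the proof. $\square$

## 5 Directional Criterion: Sufficiency

By Theorem 4.3, an infinite-dimensional space in which D(1) is sufficient must be a nonseparable Schur space that is not a dual. We now construct such spaces. The idea of attaching functionals to new vectors, so that large balls imitate half-spaces, comes from renormings with the Mazur intersection property [10].

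Let $Y$ be a Banach space with the Schur property, possibly $\{0\}$. We need a set $\Gamma$, signs $a_{\beta\gamma}=a_{\gamma\beta}\in\{-1,1\}$ for distinct $\beta,\gamma\in\Gamma$, and functionals $y_\gamma^*\in Y^*$ of norm at most one, with the following saturation property.

**(S)** For every $y^*\in Y^*$ with $\|y^*\|\le1$, every countable $E\subset\Gamma$ and every $s\in\{-1,1\}^E$, there is $\gamma\in\Gamma\setminus E$ such that $y_\gamma^*=y^*$ and $a_{\gamma\beta}=s(\beta)$ for all $\beta\in E$.

To obtain these objects, build increasing sets $\Gamma_\alpha$, $\alpha<\omega_1$, starting from the empty set and taking unions at limit ordinals. At a successor step, add one new element for each triple $(y^*,E,s)$ with $E\subset\Gamma_\alpha$ countable, and assign the data required by (S). Set all unspecified signs equal to $1$. Every countable subset of $\Gamma=\bigcup_\alpha\Gamma_\alpha$ lies in some $\Gamma_\alpha$, so (S) holds. If $Y=\{0\}$, then $|\Gamma|=\mathfrak c$, since $\mathfrak c^{\aleph_0}=\mathfrak c$.

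Fix $\eta>0$. For $x=(y,u)\in Y\times\ell_1(\Gamma)$, put

$$\psi_\gamma(x)=\langle y_\gamma^*,y\rangle+(1+\eta)u(\gamma)+\sum_{\beta\ne\gamma}a_{\gamma\beta}u(\beta),$$

$$\|x\|=\max\Big\{\|y\|+\|u\|_1,\ \sup_{\gamma\in\Gamma}|\psi_\gamma(x)|\Big\}.$$

Then

$$\|y\|+\|u\|_1\le\|x\|\le\|y\|+\|u\|_1+\eta\|u\|_\infty. \tag{9}$$

This norm defines a Banach space $X_\eta(Y)$ that contains $Y$ isometrically. The coordinate vectors $e_\gamma$ of $\ell_1(\Gamma)$ have norm $1+\eta$. We write $X_\eta$ for $X_\eta(\{0\})$, which is a renorming of $\ell_1(\mathfrak c)$.

**Theorem 5.1.** *(i) D(1) is sufficient in $X_\eta(Y)$.*

*(ii) $\delta(X_\eta)=\sigma(X_\eta)=1/(1+\eta)$.*

*(iii) If $1\le L<3/2$, every function on $X_2$ satisfying D($L$) has*

$$\operatorname{Er}f(\bar x)\ge1-\tfrac23L>0.$$

*Proof.* Let $\xi=(x_n)$ be a unit sequence, with $x_n=(y_n,u_n)$. Let $E$ be the union of the supports of the $u_n$. Given $y^*$ and $s$, choose $\gamma$ as in (S), and put $R=2/\eta$ and $z=Re_\gamma$. Since $\gamma\notin E$,

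$$\psi_\gamma(z-x_n)=(1+\eta)R-\langle y^*,y_n\rangle-\langle s,u_n\rangle\ge(1+\eta)R-1=R+1.$$

All other terms in the definition of $\|z-x_n\|$ are at most $R+1$. Therefore

$$\|z\|-\|z-x_n\|=\langle y^*,y_n\rangle+\langle s,u_n\rangle\qquad\text{for all }n. \tag{10}$$

(i) If $\limsup_n\|u_n\|_1>0$, take $y^*=0$ and choose $s$ by Lemma 3.1. Otherwise $u_n\to0$ and $\|y_n\|\to1$. The Schur property then gives $y^*$ of norm at most one with $\limsup_n\langle y^*,y_n\rangle>0$, and $s$ may be arbitrary. In either case, (10) yields $b_1(\xi)>0$. Apply Corollary 2.1(iii).

(ii) Now $Y=\{0\}$, and (9) gives $\|u_n\|_1\ge1/(1+\eta)$. Lemma 3.1 and (10) show that $\delta(X_\eta)\ge1/(1+\eta)$.

For the opposite estimate, take distinct $\gamma_n\in\Gamma$. By (9), the sum of any $N$ of the vectors $e_{\gamma_n}$ has norm at most $N+\eta$. Hence $\limsup_n\langle x^*,e_{\gamma_n}\rangle\le1$ for every $x^*\in\mathbb B^*$. After normalization, this gives $\sigma(X_\eta)\le1/(1+\eta)$.

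(iii) Let $\eta=2$ and $\varepsilon>0$. Take $s$ and $\gamma$ as in (S). We claim that every $u$ supported in $E$ with $\|u\|_1=1$ and $\langle s,u\rangle\ge1-\varepsilon$ satisfies

$$\|e_\gamma-u\|\le2+\varepsilon. \tag{11}$$

Indeed, $\|e_\gamma-u\|_1=2$ and $\psi_\gamma(e_\gamma-u)=3-\langle s,u\rangle\in[2,2+\varepsilon]$. For $\beta\ne\gamma$,

$$|\psi_\beta(e_\gamma-u)|\le|a_{\beta\gamma}-2u(\beta)|+\|u\|_1.$$

If $\beta\notin E$, the right-hand side equals $2$. If $\beta\in E$, symmetry gives $a_{\beta\gamma}=s(\beta)$. Moreover, $|u(\beta)|-s(\beta)u(\beta)\le\varepsilon$, so $-\varepsilon/2\le s(\beta)u(\beta)\le1$. Thus $|a_{\beta\gamma}-2u(\beta)|\le1+\varepsilon$, which proves (11).

Given a unit sequence $\xi=(x_n)$, pass to a subsequence with $\|x_n\|_1\to m\in[1/3,1]$. By Lemma 3.1, we can choose $s$ so that (11) applies to $x_n/\|x_n\|_1$ for infinitely many $n$. For $z=me_\gamma$, we obtain

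$$\|z\|=3m,\qquad\liminf_n\|z-x_n\|\le(2+\varepsilon)m.$$

Letting $\varepsilon\downarrow0$ gives $b_L(\xi)\ge m(3-2L)\ge1-2L/3$. The assertion follows from Theorem 2.1(i) and (2). $\square$

**Corollary 5.1.** *Criterion F is sufficient in $X$ if and only if $X$ embeds isometrically into a Banach space in which D(1) is sufficient.*

*Proof.* A Schur space $X$ embeds into $X_\eta(X)$. Conversely, a space in which D(1) is sufficient has the Schur property by Theorem 4.3(a), and so do its subspaces. Apply Theorem 3.1(i). $\square$

**Corollary 5.2.** *$\delta(X)=1$ if and only if $\dim X<\infty$. The values of $\delta$ on infinite-dimensional spaces fill exactly the interval $[0,1)$.*

*Proof.* Combine Theorems 4.2(iii), 4.3 and 5.1(ii). $\square$

**Corollary 5.3.** *Under Martin's axiom, the least density of an infinite-dimensional Banach space in which D(1) is sufficient is $\mathfrak c$. If ZFC is consistent, it neither proves nor refutes that every Banach space of density $\aleph_1$ carries a $1$-Lipschitz function satisfying (1).*

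*Proof.* The first assertion follows from Theorems 4.3(d) and 5.1. The statement about density $\aleph_1$ is true under Martin's axiom together with $\mathfrak c>\aleph_1$. Under the continuum hypothesis, $X_2$ is a counterexample. $\square$

The resulting classification is summarized below.

| Space | F sufficient | D(1) sufficient | $\delta(X)$ |
|---|---|---|---|
| Finite-dimensional | yes | yes | $1$ |
| Without the Schur property | no | no | $0$ |
| Infinite-dimensional Schur space that is separable, is a dual, or has $\sigma(X)=1$ | yes | no | $0$ |
| $X_\eta$ | yes | yes | $1/(1+\eta)$ |

The supremum of the numbers $L$ for which D($L$) is sufficient in some infinite-dimensional Banach space lies in $[3/2,\,1+1/\sqrt2]$. Its exact value remains open.

## References

[1] Blass, A.: Combinatorial cardinal characteristics of the continuum. In: Handbook of Set Theory, pp. 395–489. Springer, Dordrecht (2010)

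[2] Borwein, J.M., Fabian, M.: On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability. Canad. J. Math. **45**, 1121–1134 (1993)

[3] Borwein, J.M., Fabian, M., Vanderwerff, J.: Characterizations of Banach spaces via convex and other locally Lipschitz functions. Acta Math. Vietnam. **22**, 53–69 (1997)

[4] Cibulka, R., Dontchev, A.L., Kruger, A.Y.: Strong metric subregularity of mappings in variational analysis and optimization. J. Math. Anal. Appl. **457**, 1247–1282 (2018)

[5] Domínguez Corella, A.: On the geometry of sharp minima. arXiv:2605.24766 (2026)

[6] Elton, J., Odell, E.: The unit ball of every infinite-dimensional normed linear space contains a $(1+\varepsilon)$-separated sequence. Colloq. Math. **44**, 105–109 (1981)

[7] Fabian, M.J., Henrion, R., Kruger, A.Y., Outrata, J.V.: Error bounds: necessary and sufficient conditions. WIAS Preprint No. 1477, Berlin (2010); Set-Valued Var. Anal. **18**, 121–149 (2010)

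[8] Godefroy, G., Kalton, N.J.: The ball topology and its applications. Contemp. Math. **85**, 195–237 (1989)

[9] Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Research Nat. Bur. Standards **49**, 263–265 (1952)

[10] Jiménez Sevilla, M., Moreno, J.P.: Renorming Banach spaces with the Mazur intersection property. J. Funct. Anal. **144**, 486–504 (1997)

[11] Josefson, B.: Weak sequential convergence in the dual of a Banach space does not imply norm convergence. Ark. Mat. **13**, 79–89 (1975)

[12] Kalenda, O.F.K., Spurný, J.: On a difference between quantitative weak sequential completeness and the quantitative Schur property. Proc. Amer. Math. Soc. **140**, 3435–3444 (2012)

[13] Kruger, A.Y., López, M.A., Yang, X., Zhu, J.: Isolated calmness and sharp minima via Hölder graphical derivatives. arXiv:2106.08149 (2021)

[14] Matoušek, J.: Using the Borsuk–Ulam Theorem. Springer, Berlin (2003)

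[15] Nissenzweig, A.: $w^*$ sequential convergence. Israel J. Math. **22**, 266–272 (1975)

[16] Todorčević, S.: Partition Problems in Topology. Contemp. Math., vol. 84. Amer. Math. Soc., Providence (1989)

[17] Uderzo, A.: On the variational behaviour of functions with positive steepest descent rate. arXiv:1410.2484 (2014)
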